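# On the approximation guarantee of randomized obviously strategyproof path auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferraioli, Meier, Penna and Ventre asked how well an obviously strategyproof (OSP) mechanism can approximate the shortest path when every edge has a private cost. Deterministic mechanisms lose a linear factor, but on the standard hard instance a lottery over OSP mechanisms is 2-approximate.

We prove that, in general, such lotteries lose a *polynomial* factor. This holds on series-parallel networks with two far-apart cost values, in the usual model where the mechanism buys a path and nothing else. On series-parallel networks with $n$ edges and depth $d\le(\log_2 n)/160$, the best ratio over finite domains is $\big(\Theta(\log n/d)\big)^d$, and a descending clock auction attains it. For set systems with $N$ feasible solutions and finite domains, the best worst-case ratio is exactly $1+\sum_{j=1}^{N-1}1/j$. The upper bound in this last result follows from a theorem on explainable clustering.

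## 1 Introduction

A strategyproof mechanism only works as intended if its participants see that they should tell the truth. Li [2017] turned this requirement into a definition. A mechanism is *obviously strategyproof* (OSP) if, whenever an agent moves, the worst outcome of truthful play is at least as good as the best outcome of a deviation. Clock auctions, also called deferred-acceptance auctions [Milgrom and Segal, 2020], have this property. Sealed-bid VCG auctions generally do not.

Ferraioli et al. [2018] opened their algorithmic study of OSP with the path auctions of Nisan and Ronen [2001]. Each edge of a network belongs to an agent with a private cost, and the designer wants a cheap path between two terminals. They showed that the shortest path cannot always be found by an OSP mechanism, and asked how closely it can be approximated. We study this question for randomized mechanisms, that is, lotteries over deterministic OSP mechanisms.

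**An illustrative example (two parallel paths).** Take two disjoint paths with $k$ edges each. Lower a common price until some edge leaves, and buy the other path. The edge that left may be the only costly edge on its path, while all $k$ edges of the other path are just as costly. So the auction loses a factor $k$, and no deterministic OSP mechanism does better (Proposition 6).

Now multiply the price of each edge by an independent exponential random variable. Suppose the two paths have total costs $A,B>0$. The first edge to leave lies on the first path with probability $A/(A+B)$, however the costs are split among the edges. The expected cost of the path bought is
$$\frac{2AB}{A+B}\le 2\min\{A,B\}.$$
Randomization has replaced a linear loss by a constant. This raises the question:

> *Does every network admit a randomized OSP path auction with a constant, or at least polylogarithmic, approximation ratio?*

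### 1.1 Our contribution

The answer is no. On series-parallel networks we determine how the loss depends on the *depth*, which is the number of nested parallel compositions. Throughout, $\log$ has base 2.

> **Main Theorem on Path Auctions (informal).** *Consider series-parallel networks with at most $n$ edges and depth at most $d\le(\log n)/160$, with finite cost domains. The best ratio of a randomized OSP mechanism that buys exactly a path is $(\Theta(\log n/d))^d$. Without a bound on the depth it is $n^{\Omega(1)}$. The lower bounds need only two costs $L<H$ with $H\ge nL$.*

The lower bound allows arbitrary payments and unlimited computation. It holds even if costs are drawn from a correlated distribution known to the mechanism. The exponent we obtain, $1/320$, is small and has not been optimized. Polynomial lower bounds for minimum cuts and bipartite perfect matchings follow (Corollary 14).

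The proof shows that a loss incurred at one parallel composition is incurred again at every level. This is not automatic. A mechanism can inspect the branches that it discards, and might use what it learns there to decide correctly at all higher levels.

We prevent this with two cost distributions on each subnetwork. One always contains a free path, and the other is costly. *As long as the answers received leave a free path possible*, the evidence for the costly distribution has a second moment bounded independently of the depth (Lemma 8). A long series composition dilutes this evidence. A whole subnetwork then behaves like a single edge, which the mechanism must give up in order to learn that it is costly.

Our second result extends the factor 2 of the example to all set systems. Let $h_N=1+\frac12+\dots+\frac1N$.

> **Main Theorem on Set Systems (informal).** *Every set system with $N$ feasible solutions and finite domains has a $(1+h_{N-1})$-approximate randomized clock auction. No randomized OSP mechanism guarantees a smaller constant, already on $N$ sufficiently long parallel paths with costs in $\{0,1\}$.*

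For the upper bound, we observe that a random process analyzed by Gupta et al. [2023] can be run as a clock auction. The matching lower bound for all OSP mechanisms is proved here.

Both lower bounds use the requirement, taken from Ferraioli et al. [2018], that the mechanism selects a member of the feasible family. Section 4.3 shows what changes if it may also buy edges off the path.

### 1.2 Related work

The closest work is that of Ferraioli et al. [2018], who extend cycle monotonicity to OSP and study exact optimization on set systems with small domains. Their two-cycle condition is the only incentive constraint in our lower bounds.

Li [2017] and Ferraioli, Penna and Ventre [2021] characterize OSP mechanisms for binary allocation. The latter also state that the deterministic social cost ratio is unbounded with two feasible solutions (their Theorem 10). That statement has four agents. With non-negative costs the number of agents must grow with the ratio (Proposition 6), so we do not rely on it. We are not aware of earlier super-constant lower bounds for randomized OSP path auctions.

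More is known about *welfare maximization*. Clock auctions are optimal on matroids [Bikhchandani et al., 2011]. Downward-closed systems were studied by Dütting et al. [2017], Christodoulou et al. [2022] and Feldman et al. [2022]. There the tight randomized ratio is $\Theta(\log n/\log\log n)$ for clock auctions [Afshinmehr et al., 2026] and $\Theta(\log\log n/\log\log\log n)$ for OSP mechanisms with signed payments [Zhang, 2026]. Our result shows that minimizing cost is far harder, even on planar networks. Ron and Schoepflin [2025] study randomization in multi-parameter OSP auctions.

Several of our tools come from elsewhere. Paired recursive distributions on AND-OR trees go back to Saks and Wigderson [1986]. Second moments of likelihood ratios are standard in detection problems, including planted paths [Arias-Castro et al., 2008]. Lemma 3 is a direct product argument for decision trees in the style of Impagliazzo et al. [1994] and Nisan et al. [1999]. The proof of Lemma 16 borrows the virtual value calculation of Myerson [1981]. The process behind Theorem 18 was also analyzed by Makarychev and Shan [2023].

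## 2 Preliminaries

**Set systems.** A set system consists of a set $E$ of $n$ agents and a nonempty family $\mathcal F\subseteq 2^E$ of feasible solutions. Agent $e$ has a private cost $c_e$ in a finite domain $D_e\subset[0,\infty)$. We write $c(P)=\sum_{e\in P}c_e$ and $\mathrm{opt}(c)=\min_{P\in\mathcal F}c(P)$.

**Obvious strategyproofness.** A deterministic mechanism is a finite *implementation tree*. Each node has a current domain for every agent, equal to $D_e$ at the root. At an internal node one agent chooses a part of a partition of her current domain. This part becomes her current domain at the corresponding child. Each leaf specifies a member of $\mathcal F$ and payments.

Let $f_e(c)\in\{0,1\}$ indicate whether $e$ is selected on profile $c$, and let $p_e(c)$ be her payment. The mechanism is OSP if
$$p_e(c)-c_ef_e(c)\ \ge\ p_e(c')-c_ef_e(c')\tag{1}$$
whenever $c$ and $c'$ reach a node at which $e$ moves and continue to different children.

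A *randomized OSP mechanism* is a distribution over deterministic OSP mechanisms. It is $\rho$-approximate if its expected cost is at most $\rho\cdot\mathrm{opt}(c)$ for every $c$.

**Clock auctions.** In a clock auction, every query asks an agent whether her cost is the largest value in her current domain. An agent who says yes is never selected. A selected agent is paid the largest value in her final domain, and the others are paid nothing.

Clock auctions are OSP. Truthful play always gives non-negative utility. A false yes gives zero, and a false no gives at most zero.

**Path auctions.** A series-parallel network is a single edge, or a series or parallel composition of any number of series-parallel networks. We take the decomposition as given. An edge has depth 0. A series composition has the largest depth of its parts, and a parallel composition has that depth plus one.

The agents are the edges. The feasible solutions, called *paths*, are the edge sets of the simple paths from source to sink. It makes no difference whether the edges are undirected or directed towards the sink.

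## 3 Query trees and descending auctions

### 3.1 Accepting and rejecting queries

Suppose that every domain contains two values $L<H$. We identify $x\in\{0,1\}^E$ with the profile in which $c_e=H$ if $x_e=1$ and $c_e=L$ otherwise.

**Definition 1 (query tree).** A *query tree* is a binary decision tree on $x$ that asks each bit at most once per branch. Each internal node is marked *accepting* or *rejecting*. The *transcript* $T$ of a node records the elements queried above it, with their marks and answers.

- A solution is *allowed* by $T$ if it contains every element that answered 0 to an accepting query, and no element that answered 1 to a rejecting query.
- The transcript $T$ is *open* if some feasible solution contains no element that answered 1.

We identify nodes with their transcripts, and write $x\sim T$ if $x$ agrees with the answers in $T$. For a distribution $\mu$ we put $\mu(T)=\mu(x\sim T)$. For a set $A$ of leaves we put $\mu(A)=\sum_{T\in A}\mu(T)$.

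The next lemma restates the two-cycle monotonicity of Ferraioli et al. [2018].

**Lemma 2.** *For every deterministic OSP mechanism there is a query tree with the following property. On $\{L,H\}^E$, the solution returned depends only on the leaf reached, and is allowed by that leaf.*

*Proof.* Restrict the implementation tree to $\{L,H\}^E$ and skip the nodes left with one child. Consider a node that queries $e$. Suppose that $e$ is unselected on a profile $c$ below answer 0, and selected on a profile $c'$ below answer 1. Then (1) gives $p_e(c)\ge p_e(c')-L$ and $p_e(c')-H\ge p_e(c)$, which contradicts $L<H$.

So either $e$ is always selected below answer 0, or she is never selected below answer 1. Mark the node accepting in the first case and rejecting otherwise. ∎

### 3.2 Two properties of query trees

For a non-negative function $g$ on transcripts, define
$$\|g\|=\max_{\text{query trees}}\ \sum_{\text{leaves }T}g(T).$$
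This quantity is monotone, subadditive and positively homogeneous in $g$. Every distribution $\mu$ has $\|\mu\|=1$. Every transcript is a leaf of some query tree, so $g(T)\le\|g\|$.

**Lemma 3.** *Partition $E$ into $E_1,\dots,E_k$, and let $T_i$ be the restriction of $T$ to $E_i$. Let $g(T)=\prod_i g_i(T_i)$, where the $g_i$ are finite and non-negative. Then $\|g\|\le\prod_i\|g_i\|$.*

*Proof.* Let $g_i^*(T_i)$ be the largest sum of $g_i$ over the leaves of a query tree on $E_i$ that starts from transcript $T_i$. Such a tree may stop at once, so $g_i^*\ge g_i$. It may also begin with any new marked query, with outcomes $T_i^0$ and $T_i^1$. Hence $g_i^*(T_i)\ge g_i^*(T_i^0)+g_i^*(T_i^1)$.

A query on $E$ changes only one factor of $\prod_i g_i^*(T_i)$. The value of this product at a node is therefore at least the sum of its values at the two children. At the root it equals $\prod_i\|g_i\|$, and at each leaf it is at least $g$. ∎

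Now consider a parallel composition of networks, which we call *lanes*. Take a query tree in which some leaves carry an allowed path. The *truncated tree* is obtained by turning the first accepting node on each branch into a leaf.

The *target* of such a new leaf is the lane of the edge about to be queried. The target of an original leaf is the lane of its path, if it carries one. Let $A_i$ be the set of leaves of the truncated tree that have target $i$ and whose restriction to lane $i$ is open. The sets $A_i$ are disjoint.

**Lemma 4.** *If the path returned on $x$ lies in lane $i$, then $x$ reaches $A_i$ or answers 1 to the first accepting query.*

*Proof.* Let $T$ be the leaf of the truncated tree reached by $x$. All queries in $T$ are rejecting. The returned path thus avoids every 1 in $T$, and $T$ is open on lane $i$.

If $T$ is an original leaf, its target is $i$. Otherwise an accepting query to some edge $e$ follows. If the answer is 0, the returned path contains $e$, and again the target is $i$. ∎

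### 3.3 Weighted descending auctions

All our mechanisms for the two main theorems use one procedure. An element is *undecided* for a family of sets if it belongs to some of them but not to all.

> **Algorithm 1.** Input: a nonempty family $\mathcal P$ and weights $w_e>0$.
>
> 1. List the pairs $(e,p)$, with $p$ in the current domain of $e$, by non-increasing $w_ep$. Break ties by the index of $e$.
> 2. For each pair $(e,p)$ in turn, if $e$ is undecided for $\mathcal P$, ask whether her cost is $p$. If $p$ is her only remaining value, take the answer to be yes.
>    - On yes, delete from $\mathcal P$ the sets that contain $e$.
>    - On no, delete $p$ from her current domain.
> 3. Return the set left in $\mathcal P$.

**Observation 5.** *Algorithm 1 is a clock auction and leaves exactly one set. Its outcome is obtained by scanning the elements by non-increasing $w_ec_e$ and deleting the sets that contain $e$ whenever $e$ is undecided.*

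*Proof.* An undecided element was undecided at all earlier steps. So when she is asked about $p$, all her larger values have been denied. The family changes only at the pairs $(e,c_e)$ and never becomes empty. At the end no element is undecided, so one set remains. ∎

### 3.4 Warm-up: deterministic mechanisms

The following elementary bounds serve as a baseline.

**Proposition 6.** *Every set system has a deterministic $n$-approximate clock auction. On two parallel paths with $k\ge2$ edges each and domains $\{0,1\}$, no deterministic OSP mechanism is better than $k$-approximate.*

*Proof.* Run Algorithm 1 on $\mathcal F$ with unit weights. Suppose an optimal solution $P^*$ is deleted when $e\in P^*$ is scanned. A selected element scanned before $e$ belonged to all sets remaining at that time, including $P^*$. A selected element scanned later costs at most $c_e$. Thus each selected element costs at most $\mathrm{opt}(c)$.

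For the lower bound, apply Lemma 2. A tree with no query has unbounded ratio. Let the first query go to an edge $e$, say on the first path.

- If the query is rejecting, give cost 1 exactly to $e$ and to the second path. The ratio is $k$.
- If it is accepting, give cost 1 to just one other edge of the first path. The mechanism incurs cost 1 and the optimum is 0. ∎

## 4 Path auctions

### 4.1 Two-value domains are hard

**Theorem 7.** *For all integers $\sigma\ge8$ and $d\ge1$ there is a series-parallel network of depth $d$ with $n=2^{20\sigma d}$ edges for which the following holds. If every domain contains two values $L<H$ with $H\ge nL$, then every randomized OSP mechanism has approximation ratio at least $\frac14(\sigma/8)^d$.*

**The network.** Set
$$a=24,\qquad b=24\sigma,\qquad m=32^\sigma,\qquad k=m^3,\qquad Q=b/k.$$
Since $\sigma\ge8$, we have $m\ge600b^2$ and $Q<1/20$.

The network $G_0$ is one edge. For $d\ge1$, the network $G_d$ is a parallel composition of $m$ lanes. Each lane is a series composition of $k$ copies of $G_{d-1}$, called its *blocks*. Thus $G_d$ has depth $d$ and $(mk)^d=2^{20\sigma d}$ edges.

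**The distributions.** We define a costly distribution $\nu_d$ and a free distribution $\zeta_d$ on the bits of $G_d$. The single bit of $G_0$ is 1 under $\nu_0$ and 0 under $\zeta_0$.

For $d\ge1$ and $r\in\{0,a,b\}$, let $\lambda_r$ be the distribution on a lane in which the blocks are drawn independently from
$$\frac rk\,\nu_{d-1}+\Big(1-\frac rk\Big)\zeta_{d-1}.$$

- To draw from $\nu_d$, choose a uniformly random lane $I$, the *cheap lane*. Draw it from $\lambda_a$ and every other lane from $\lambda_b$, independently.
- To draw from $\zeta_d$, draw from $\nu_d$. Then choose a lane uniformly and independently, and redraw it from $\lambda_0$.

Put $r(i,l)=a$ if $l=i$, and $r(i,l)=b$ otherwise. Given $I=i$, the distribution $\nu_d$ is the product $\nu^i=\bigotimes_l\lambda_{r(i,l)}$.

By induction, a sample from $\zeta_d$ always contains a path of zeros. The cheap lane has on average $a$ blocks drawn from $\nu_{d-1}$. A second induction therefore gives
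$$\mathbb E_{\nu_d}\Big[\min_P x(P)\Big]\le a^d.\tag{2}$$
We will show that an OSP mechanism loses $3\sigma$ per level, in place of $a$.

**Open transcripts carry little evidence.** Define $\chi_d(T)=\nu_d(T)^2/\zeta_d(T)$ if $T$ is open, and $\chi_d(T)=0$ otherwise. On a lane of $G_d$, define $\xi_r(T)=\lambda_r(T)^2/\lambda_0(T)$ if $T$ is open, and $\xi_r(T)=0$ otherwise. Here $0/0=0$, and a positive number divided by 0 is $\infty$.

**Lemma 8.** *For all $d\ge0$ we have $\|\chi_d\|\le2m^2$. For $d\ge1$ and $r\in\{a,b\}$ we have $\|\xi_r\|\le2$.*

*Proof.* On $G_0$, the function $\chi_0$ is 1 on the empty transcript and 0 elsewhere. So $\|\chi_0\|=1$.

Let $d\ge1$ and assume $\|\chi_{d-1}\|\le2m^2$. Write $\nu,\zeta$ for $\nu_{d-1},\zeta_{d-1}$. As $\chi_{d-1}$ is finite, an open block transcript $T$ with $\zeta(T)=0$ also has $\nu(T)=0$.

*Series step.* Put $q=r/k$. A lane transcript is open exactly when it is open on every block. So $\xi_r$ is a product over the blocks of a function that vanishes on non-open transcripts and, on open ones, equals
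$$\frac{((1-q)\zeta+q\nu)^2}{\zeta}=(1-q)^2\zeta+2q(1-q)\nu+q^2\chi_{d-1}.$$
This function has norm at most $1+2m^2q^2$. By Lemma 3,
$$\|\xi_r\|\le(1+2m^2q^2)^k\le\exp(2b^2/m)\le2.$$

*Parallel step.* Let $\nu^{ij}$ be the product $\nu^i$ with its $j$-th factor replaced by $\lambda_0$. Then
$$\nu_d=\frac1m\sum_i\nu^i,\qquad\zeta_d=\frac1{m^2}\sum_{i,j}\nu^{ij}.$$
An open transcript $T$ is open on some lane $j$. For this $j$, the finiteness of $\xi_a$ and $\xi_b$ shows that $\nu^{ij}(T)=0$ implies $\nu^i(T)=0$. By the Cauchy–Schwarz inequality,
$$\chi_d(T)\le\frac{\big(\sum_i\nu^i(T)\big)^2}{\sum_i\nu^{ij}(T)}\le\sum_i\frac{\nu^i(T)^2}{\nu^{ij}(T)}.$$
Hence every transcript $T$, with restrictions $T_l$ to the lanes, satisfies
$$\chi_d(T)\le\sum_{i,j}\xi_{r(i,j)}(T_j)\prod_{l\ne j}\lambda_{r(i,l)}(T_l).$$
By Lemma 3, each of these $m^2$ terms has norm at most 2. ∎

**The cheap lane cannot be singled out.** The next lemma concerns tests that leave a lane open. If such a test often passes a cheap lane, it also passes an expensive lane with probability well above $1/m$.

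**Lemma 9.** *Let $A$ be a set of open leaves of a query tree on a lane of $G_d$, where $d\ge1$. Then*
$$\lambda_a(A)\le\exp(3\sigma)\,\lambda_b(A)+\tfrac16.$$

*Proof.* By Lemma 8, the leaves of $A$ with $\lambda_0(T)=0$ have $\lambda_a(T)=0$, and we discard them. For the other leaves, let $T_i$ be the restriction to block $i$ and put
$$y_i=\frac{\nu_{d-1}(T_i)}{\zeta_{d-1}(T_i)}-1\ge-1,\qquad S=\sum_{i=1}^ky_i^2,\qquad W_r=\frac{\lambda_r(T)}{\lambda_0(T)}=\prod_{i=1}^k\Big(1+\frac rk\,y_i\Big).$$
For $z\ge-1/2$ we have $z-z^2\le\ln(1+z)\le z$. Since $b=\sigma a$, this gives
$$\ln W_b\ \ge\ Q\sum_iy_i-Q^2S\ \ge\ \sigma\ln W_a-Q^2S.\tag{3}$$
We cover $A$ by three sets.

1. *Leaves with $W_a\le\exp(-3)$.* Their $\lambda_a$-mass is at most $\exp(-3)<1/20$.

2. *Leaves with $Q^2S>1$.* Call this set $B$. On an open block transcript, $\zeta_{d-1}y_i^2\le\chi_{d-1}+\zeta_{d-1}$. Apply Lemmas 3 and 8 to each of the $k$ terms of $S$ to get
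$$\lambda_0(B)\le Q^2\sum_{T\in A}\lambda_0(T)S(T)\le Q^2k(2m^2+1)\le\frac{3b^2}m\le\frac1{200}.$$
By Cauchy–Schwarz, $\lambda_a(B)\le\sqrt{\|\xi_a\|\,\lambda_0(B)}\le1/10$.

3. *All other leaves.* Here (3) gives $W_b\ge\exp(-1)W_a^\sigma\ge\exp(-3\sigma)W_a$. Their $\lambda_a$-mass is thus at most $\exp(3\sigma)\lambda_b(A)$.

Adding the three bounds proves the lemma. ∎

**The losses multiply.** Let $C_d=(3\sigma)^d$ and define
$$\varphi_d(T)=\max_{P\text{ allowed by }T}\ \nu_d\big(x\sim T\text{ and }x(P)<C_d\big).$$
The maximum is 0 if no path is allowed.

**Lemma 10.** *For all $d\ge0$ we have $\|\varphi_d\|\le1/2$.*

*Proof.* We have $\varphi_0=0$. Let $d\ge1$ and assume the claim for $d-1$. Fix a query tree on $G_d$, and put a maximizing path at each leaf that allows one. We must show that, with probability at most $1/2$ under $\nu_d$, a path $P$ with $x(P)<C_d$ is returned.

*Paths in the cheap lane.* Define the sets $A_i$ as in Lemma 4, and let $\beta=\lambda_b^{\otimes m}$. The lanes other than $i$ have the same distribution under $\nu^i$ and under $\beta$. Fixing their bits turns the truncated tree into a query tree on lane $i$, and $A_i$ into a set of open leaves. Applying Lemma 9 and averaging, we get
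$$\nu^i(A_i)\le\exp(3\sigma)\beta(A_i)+\tfrac16.$$
The $A_i$ are disjoint and $\exp(3)/32<2/3$. Therefore
$$\frac1m\sum_i\nu^i(A_i)\le\Big(\frac23\Big)^\sigma+\frac16<\frac1{20}+\frac16.$$

Now condition on the parameter $r$ of every innermost lane. The bits are then independent, and each is 1 with probability at most $Q$. So the probability that the first accepting query is answered 1 is at most $Q<1/20$. By Lemma 4, a path in lane $I$ is returned with probability less than $1/10+1/6$.

*Paths in another lane.* For a transcript $T$ on a single lane, let
$$g(T)=\max_{P\text{ allowed by }T}\lambda_b\big(x\sim T\text{ and }x(P)<C_d\big).$$
An allowed path $P$ consists of paths $P_1,\dots,P_k$ in the blocks, with $P_i$ allowed by $T_i$. Put $u_i=1$ if $x(P_i)<C_{d-1}$, and $u_i=1/2$ otherwise. If $x(P)<C_d$, then fewer than $3\sigma$ blocks have $u_i=1/2$. Thus
$$\mathbf 1[x(P)<C_d]\le2^{3\sigma}\prod_iu_i.$$

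Under $\lambda_b$ the blocks are independent. The expectation of $u_i\mathbf 1[x\sim T_i]$ is at most $\psi(T_i)$, where
$$\psi=(1-Q)\,\zeta_{d-1}+\frac Q2\,\nu_{d-1}+\frac Q2\,\varphi_{d-1}.$$
So $g(T)\le2^{3\sigma}\prod_i\psi(T_i)$. The induction hypothesis gives $\|\psi\|\le1-Q/4$. By Lemma 3,
$$\|g\|\le2^{3\sigma}(1-Q/4)^k\le2^{3\sigma}\exp(-6\sigma).$$

Return to $G_d$ and fix lanes $i\ne j$. Under $\nu^i$, the probability of returning a path in lane $j$ with $x(P)<C_d$ is at most
$$\sum_{\text{leaves }T}g(T_j)\prod_{l\ne j}\lambda_{r(i,l)}(T_l)\le\|g\|,$$
again by Lemma 3. Summing over $j\neq i$ and averaging over $i$ gives at most
$$m\|g\|\le\big(256\exp(-6)\big)^\sigma<\Big(\frac23\Big)^\sigma<\frac1{20}.$$

The two cases together have probability less than $3/20+1/6<1/2$. ∎

*Proof of Theorem 7.* Draw the profile from $\nu_d$. By Lemmas 2 and 10, every deterministic OSP mechanism returns a path with $x(P)\ge C_d$ with probability at least $1/2$. Its expected cost is at least $HC_d/2$. The same then holds for every lottery over such mechanisms.

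By (2), the expected optimum is at most $Ha^d+nL\le2Ha^d$. A $\rho$-approximate mechanism must therefore have
$$\rho\ge\frac{C_d}{4a^d}=\frac14\Big(\frac\sigma8\Big)^d.\qquad∎$$

### 4.2 A matching clock auction

The mechanism works from the bottom of the decomposition to the top, and reduces each subnetwork to one path.

> **Algorithm 2.** Input: a series-parallel network $G$.
>
> 1. If $G$ is an edge, return it. Otherwise run the algorithm on each of its parts, obtaining paths $P_1,P_2,\dots$
> 2. If $G$ is a series composition, return the union of these paths.
> 3. If $G$ is a parallel composition, let $n_i$ be the number of edges of part $i$. Put $n_G=\sum_in_i$ and $\alpha_i=1+\ln(n_G/n_i)$. Draw fresh independent exponential variables $X_e$ of rate 1. Run Algorithm 1 on $\{P_1,P_2,\dots\}$ with $w_e=\alpha_i/X_e$ for $e\in P_i$, and return its output.

Current domains carry over from one call to the next, and an agent who says yes appears in no later path. So for each value of the random variables, Algorithm 2 is a clock auction.

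**Lemma 11.** *Given the paths $P_1,P_2,\dots$, the expected cost of the output of Step 3 is at most $3\alpha_i\,c(P_i)$, for every $i$.*

*Proof.* By Observation 5, the edges are scanned in increasing order of $X_e/(\alpha_jc_e)$, where $e\in P_j$. The paths are disjoint, so the output is the path whose first scanned edge comes last. If some path has cost zero, so does the output.

Otherwise, the first edge of $P_j$ is scanned at time $\tau_j=Y_j/(\alpha_jc(P_j))$, where the $Y_j$ are independent exponential variables of rate 1. Let $J$ maximize $\tau_j$ over $j\ne i$. The output is $P_J$ if $\tau_i<\tau_J$, and $P_i$ otherwise. Given $(Y_j)_{j\ne i}$, the first event has probability at most $\alpha_ic(P_i)\tau_J$. The expected cost is thus at most
$$c(P_i)+\alpha_ic(P_i)\,\mathbb E\big[c(P_J)\tau_J\big]\le c(P_i)\Big(1+\alpha_i\,\mathbb E\Big[\max_j\frac{Y_j}{\alpha_j}\Big]\Big).$$
For $z\ge1$,
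$$\Pr\Big[\max_jY_j/\alpha_j>z\Big]\le\exp(-z)\sum_j(n_j/n_G)^z\le\exp(-z).$$
So the expected maximum is less than 2. Since $\alpha_i\ge1$, the lemma follows. ∎

**Theorem 12.** *On a series-parallel network with $n$ edges, depth at most $d$ ($d\ge1$) and arbitrary finite domains, Algorithm 2 is $\big(3+\frac{3\ln n}d\big)^d$-approximate.*

*Proof.* The ratio on an edge is 1. Suppose the parts of a composition have ratios $R_i$. A series composition then has ratio at most $\max_iR_i$, by linearity of expectation. A parallel composition has ratio at most $\max_i3\alpha_iR_i$: apply Lemma 11 to a part that contains a shortest path.

The overall ratio is therefore at most the largest product of factors $3(1+\ln(n_G/n_i))$ along a chain of nested parallel compositions. There are at most $d$ factors, and their logarithmic terms sum to at most $\ln n$. The inequality of arithmetic and geometric means gives the bound. ∎

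### 4.3 The tight bound and its consequences

Let $\rho(n,d)$ be the best ratio that randomized OSP mechanisms can guarantee on all series-parallel networks with at most $n$ edges and depth at most $d$, over all finite domains.

**Theorem 13.** *For all integers $d$ with $1\le d\le(\log n)/160$,*
$$\frac14\Big(\frac{\log n}{180\,d}\Big)^d\ \le\ \rho(n,d)\ \le\ \Big(\frac{3\log n}d\Big)^d.$$
*Without a bound on the depth, the ratio is at least $n^{1/320}/8$. Both lower bounds hold for every two-value domain $\{L,H\}$ with $L<H$ and $H\ge nL$.*

*Proof.* The upper bound follows from Theorem 12, because $(\log n)/d\ge160$.

For the lower bound, use Theorem 7 with $\sigma=\lfloor(\log n)/(20d)\rfloor$. Then $\sigma\ge8$, and hence $\sigma\ge\frac89\cdot\frac{\log n}{20d}$.

For the last bound take $\sigma=16$ and $d=\lfloor(\log n)/320\rfloor$. The claim is trivial if $d=0$. ∎

The next two corollaries are proved in Appendix A.

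**Corollary 14.** *On graphs with $n$ edges and domains $\{0,1\}$, randomized OSP mechanisms have worst-case ratio $\Omega(n^{1/320})$ for buying an inclusion-minimal cut between two terminals (parallel edges allowed). The same holds for buying a perfect matching in a bipartite graph.*

Allowing extra edges to be bought does not help clock auctions. It can help other OSP mechanisms, and this separates the two classes by a polynomial factor.

**Corollary 15.** *Suppose that every edge set containing a path is feasible, and that the domains are $\{0,1\}$. Then some deterministic OSP mechanism is optimal, while randomized clock auctions have worst-case ratio $\Omega(n^{1/320})$.*

## 5 Set systems

We now measure a set system by its number $N\ge2$ of feasible solutions, and find the best ratio exactly.

### 5.1 Lower bound

Let $b\ge2$ be an integer and let $k=b^3$. Take $N$ parallel lanes, each a path of $k$ edges, with domains $\{0,1\}$. Choose a uniformly random cheap lane $I$. Given $I$, the bits are independent. A bit is 0 with probability $\exp(-1/k)$ in lane $I$, and with probability $\exp(-b/k)$ in the other lanes.

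**Lemma 16.** *Every deterministic OSP mechanism returns lane $I$ with probability at most*
$$\frac bk+\prod_{j=1}^{N-1}\frac j{j+1/b}.$$

*Proof.* Apply Lemmas 2 and 4. The first accepting query is answered 1 with probability at most $b/k$. It remains to bound the probability of reaching $A_I$.

Let $\beta$ be the distribution in which all bits are independently 0 with probability $\exp(-b/k)$. Put $\theta=1-1/b$. At a leaf of $A_i$, all answers from lane $i$ are 0. If there are $z$ of them, put $v=zb/k$. The probability of this leaf given $I=i$ is $\exp(\theta v)$ times its probability under $\beta$. Hence
$$\Pr[A_I]=\frac1N\sum_i\mathbb E_\beta\big[\exp(\theta v)\,\mathbf 1_{A_i}\big].\tag{4}$$

Under $\beta$ we may generate the answers from independent Poisson processes of rate 1, one per lane. The $r$-th query to a lane is answered 1 if its process has a point in $((r-1)b/k,\ rb/k]$. Let $Y_i$ be the first point of process $i$.

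Fix all processes except the $i$-th, and consider the run of the truncated tree in which lane $i$ always answers 0. If this run does not end in $A_i$, then $A_i$ cannot be reached. If it does, the run determines $v$, and $A_i$ is reached exactly when $Y_i>v$. For fixed $v$,
$$\mathbb E\big[\exp(\theta v)\mathbf 1[Y_i>v]\big]=\exp(-(1-\theta)v)=(1-\theta)\,\mathbb E\big[\exp(\theta Y_i)\mathbf 1[Y_i>v]\big].$$
We substitute this into (4) and use that the $A_i$ are disjoint:
$$\Pr[A_I]\le\frac{1-\theta}N\,\mathbb E\Big[\exp\big(\theta\max_iY_i\big)\Big].$$

The maximum is distributed as a sum of independent exponential variables of rates $1,\dots,N$. So the right-hand side equals
$$\frac{1-\theta}N\prod_{j=1}^N\frac j{j-\theta}=\prod_{j=1}^{N-1}\frac j{j+1/b}.\qquad∎$$

**Proposition 17.** *For every $N\ge2$ and $\varepsilon>0$ there is a $k$ such that no randomized OSP mechanism is $(1+h_{N-1}-\varepsilon)$-approximate on $N$ parallel paths of $k$ edges with domains $\{0,1\}$.*

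*Proof.* Fix $N$ and let $b\to\infty$. All error terms below are independent of the mechanism. By Lemma 16, a deterministic OSP mechanism misses lane $I$ with probability at least $(h_{N-1}-o(1))/b$.

The cost of lane $I$ is binomial with mean $1-o(1)$, and this mean is at most 1. The cost of any other lane is binomial with mean at least $b-1$. By Chernoff bounds, outside an event of probability $\exp(-\Omega(b^{1/3}))$, every other lane costs at least $b-2b^{2/3}$ more than lane $I$. On that event the difference is still at least $-b^3$.

The expected cost of the mechanism is therefore at least
$$1-o(1)+(b-2b^{2/3})\,\frac{h_{N-1}-o(1)}b-(b^3+b)\exp(-\Omega(b^{1/3}))=1+h_{N-1}-o(1).$$
The same bound holds for lotteries. The expected optimum is at most 1. ∎

### 5.2 The main result (and the mechanism)

The mechanism draws independent exponential variables $X_e$ of rate 1 and runs Algorithm 1 on $\mathcal F$ with $w_e=1/X_e$. Its analysis rests on the following theorem, stated in the form that its authors call the last point process.

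**Theorem 18** (Gupta et al. [2023], Theorem 1 and Section 2.2)**.** *Let $U$ be a set of at most $N$ points. Give each $S\subseteq U$ a weight $z_S\ge0$, so that any two points are separated by a set of positive weight. Let the length of a point $u$ be $\sum_{S\ni u}z_S$.*

*Scan the sets of positive weight in increasing order of independent exponential times with rates $z_S$. When $S$ is scanned, delete its points, unless this would delete all remaining points. Then the expected length of the last remaining point is at most $1+h_{N-1}$ times the smallest length.*

**Theorem 19.** *For every set system with $N\ge2$ feasible solutions and finite domains, the mechanism above is a $(1+h_{N-1})$-approximate randomized clock auction. Randomized OSP mechanisms cannot guarantee a smaller ratio on all such set systems.*

*Proof.* The second claim is Proposition 17. For the first, fix the costs. By Observation 5, the elements of positive cost are scanned in increasing order of the times $X_e/c_e$, which are independent and exponential with rates $c_e$. After that, all remaining solutions contain the same elements of positive cost, and so have the same cost.

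Let $U$ be obtained from $\mathcal F$ by identifying the solutions that contain the same elements of positive cost. For $S\subseteq U$, let $z_S$ be the total cost of the positive-cost elements that belong to exactly the solutions in $S$. The length of a solution is then its cost.

The first of the elements counted in $z_S$ is scanned at an exponential time of rate $z_S$, independently for different $S$. It deletes the solutions in $S$, unless all remaining solutions are in $S$. The later ones have no effect. This is the process of Theorem 18. ∎

## 6 Conclusions

Randomization allows an OSP mechanism to compare sums of private costs. One comparison among $N$ solutions costs a factor of exactly $1+h_{N-1}$ in the worst case. In a network such comparisons are nested, and no implementation tree prevents their losses from multiplying. Obviousness therefore has a polynomial price for shortest paths, a problem that VCG solves exactly.

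Three questions remain open. The first is the true exponent, which we only place between $1/320$ and 1. In particular, we do not know a sublinear ratio for all networks. The second is whether the polynomial loss persists when the edge costs are independent with known distributions, since our hard distribution is correlated. The third concerns mechanisms that may buy extra edges. The optimal mechanism of Corollary 15 uses the fact that the low cost is zero, and we do not know whether a polylogarithmic ratio is possible on general domains.

## A Postponed proofs about path auctions

*Proof of Corollary 14.* Take the network $G_d$ with $\sigma=16$, and exchange series and parallel compositions. A minimal cut of a series composition is a minimal cut of one part. A minimal cut of a parallel composition is a union of minimal cuts, one from each part. By induction, the minimal cuts of the new network are exactly the paths of $G_d$, and Theorem 7 applies.

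For matchings, direct $G_d$ towards its sink, which makes it acyclic. Create a left copy of every vertex except the sink, and a right copy of every vertex except the source. For each arc $(u,v)$, join the left copy of $u$ to the right copy of $v$. Also join the two copies of each internal vertex, and fix the costs of these extra edges at 0. The number of edges at most doubles.

The original arcs in a perfect matching form a path from source to sink together with disjoint directed cycles. Since there are no cycles, perfect matchings correspond to paths of the same cost. An OSP mechanism for matchings thus restricts to an OSP path auction with the same ratio. ∎

*Proof of Corollary 15.* Ask every edge for its cost. Buy all edges that report 0, together with a shortest path, and pay 1 to each edge bought. The total cost is optimal. An edge of cost 0 obtains utility 1 by telling the truth, and can never obtain more. An edge of cost 1 obtains utility 0 whatever she says. So the mechanism is OSP.

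A clock auction on domains $\{0,1\}$ is a query tree whose nodes are all rejecting. Replace the set bought at each leaf by a path contained in it. This path is allowed and costs no more. Lemma 10 and inequality (2), with $\sigma=16$, now give the lower bound as in Theorems 7 and 13. ∎
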